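# Signal Repair: A Short Correctness Proof for the JUMP Tableau for Bounded Discrete-Time STL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal Temporal Logic (STL) expresses timing requirements on real-valued signals, and checking that such requirements are consistent is a satisfiability problem. For bounded discrete-time STL, Zamponi, Lammel, Bartocci and Chiari recently gave a sound and complete tableau whose JUMP rule skips time instants. We give a short, self-contained proof of their theorem. Soundness and completeness both follow from one lemma. When a jump is enabled, a signal can be edited so that all satisfiable invariants of postponed operators hold at the skipped instants and all their satisfiable targets hold immediately, without falsifying any formula of the node. The same proof covers the basic tableau and the shared-variable optimization of the rule.

## 1 Introduction

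Signal Temporal Logic (STL) [3] is widely used to write requirements for cyber-physical systems. Whether a set of requirements is consistent, and whether one of them follows from the others, are both questions of satisfiability. For bounded formulas over discrete time, they can be decided by the tree-shaped tableau of Melani et al. [4], whose basic version advances one instant at a time.

Zamponi et al. [9] extend this tableau with a JUMP rule, replacing an incorrect rule from [4]. Their main result is that the tableau with JUMP has an accepted branch exactly when the basic tableau has one [9, Theorems 4 and 5]. A proof has to address two issues.

**Lost obligations.** A postponed temporal operator requires its *invariant* at every skipped instant. The jump records none of these requirements, which threatens soundness.

**Lost opportunities.** The operator might have been discharged by its *target* at a skipped instant. The jump removes this choice, which threatens completeness.

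**Example.** Consider
$$\mathsf G_{[0,10]}\,\mathsf G_{[20,20]}(x>0)\ \land\ \mathsf G_{[35,40]}(x<0).$$
The tableau jumps from time 0 to time 10, and its accepted branch asserts $x>0$ only at times 20 and 30. A model also needs $x>0$ at times $21,\dots,29$, well after the jump has ended. However, no other constraint can refer to $x$ at those times. We may therefore take any signal that satisfies the constraints on the branch and set $x=1$ there.

We show that the side conditions of JUMP always permit an edit of this kind, for targets as well as for invariants. For soundness, the edit restores the lost obligations. For completeness, we follow a branch that postpones an operator only when it has to. The edit shows that this branch can jump only if all postponed targets are unsatisfiable, so no opportunity is lost.

Our contributions are:

1. a repair lemma, which is the only place where the conflict checks of JUMP are used; and
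2. a proof from this lemma that the tableau is sound and complete for all bounded discrete-time STL formulas in strict normal form (the input format of [9]), with or without the shared-variable optimization.

Section 2 discusses earlier work and Section 3 fixes the logic. Section 4 defines the tableau and states the results, and Section 5 concludes. All proofs are in Appendix A, and none relies on an earlier correctness result.

## 2 Related Work

**Tableaux for STL.** The basic tableau and its correctness are due to Melani et al. [4], who build on Reynolds' tableau for LTL [6]. Yu et al. [8] give a different, interval-based tableau for continuous time.

**Correctness of JUMP.** The rule and the theorem studied here are due to Zamponi et al. [9]. Their written proof compares the two trees. It first bounds the times at which the descendants of an atom can appear in a subtree. It then analyzes rejected branches, once for soundness and once, through minimal inconsistent sets, for completeness. The shared-variable optimization has a separate proof sketch. They also report a Lean formalization, which we have not examined.

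We reuse three ideas from [9]: the intervals of a formula lie within those of its parent, the soundness limit keeps shifted intervals apart, and a target should be tried before the jump. Our simplification is to apply these ideas to a signal, at a single node. This removes the tracking of atoms through subtrees, the comparison of trees and the analysis of conflicts.

**Pure literals.** Our edit adapts the pure-literal rule of Davis and Putnam [2], a special case of the autarkies of Monien and Speckenmeyer [5], to literals with time stamps. Cimatti et al. [1] use polarity-based simplifications in temporal satisfiability checking. The surrounding arguments, namely Hintikka's induction on formula size and the construction of a branch of satisfiable nodes, are standard for tableaux [7].

## 3 Background

**Signal Temporal Logic.** A *signal* $w:\mathbb N\to\mathbb R^n$ gives values to $n$ variables at each instant. A *literal* is $\top$, a linear constraint $f(R)\bowtie c$ on a set $R$ of variables, or the negation of one of these. A Boolean variable $p$ is represented by its own real variable $x_p$, which occurs only in $x_p=1$ and its negation.

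Formulas in *strict normal form* are built from literals with $\land$, $\lor$, strict until $\mathsf{sU}_{[a,b]}$ and strict release $\mathsf{sR}_{[a,b]}$, where $a\le b$ are natural numbers. As in [4, 9], all formulas are taken in this form. For a literal, $(w,t)\models\ell$ means that $w(t)$ satisfies $\ell$. The Boolean connectives have their usual meaning, and

$$
\begin{aligned}
(w,t)\models\varphi_1\,\mathsf{sU}_{[a,b]}\,\varphi_2
&\iff \bigvee_{a\le i\le b}\Big((w,t+i)\models\varphi_2\ \land \bigwedge_{a\le j<i}(w,t+j)\models\varphi_1\Big),\\
(w,t)\models\varphi_1\,\mathsf{sR}_{[a,b]}\,\varphi_2
&\iff \bigwedge_{a\le i\le b}\Big((w,t+i)\models\varphi_2\ \lor \bigvee_{a\le j<i}(w,t+j)\models\varphi_1\Big).
\end{aligned}
\tag{1}
$$

A formula $\varphi$ is *satisfiable* if $(w,0)\models\varphi$ for some $w$. Since signals can be shifted, an unsatisfiable formula is false at every instant of every signal.

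An *operator* is a formula $\alpha\,\mathsf{sU}_I\,\beta$ or $\beta\,\mathsf{sR}_I\,\alpha$. In both cases $\alpha$ is its *invariant* and $\beta$ its *target*. We abbreviate $\top\,\mathsf{sU}_I\,\beta$ by $\mathsf F_I\beta$, and $\neg\top\,\mathsf{sR}_I\,\alpha$ by $\mathsf G_I\alpha$.

## 4 Tree-Shaped Tableau

Sections 4.1 and 4.2 restate the calculus of [9].

### 4.1 Basic Tableau

Each node $u$ has a time $t(u)$ and a finite set of formulas $\Gamma(u)$, its *label*. The root has time 0 and label $\{\phi\}$, where $\phi$ is the input formula. Let $\operatorname{tex}^t(\varphi)$ be $\varphi$ with $t$ added to both bounds of each outermost operator.

An *expansion* selects a formula of $\Gamma(u)$ and creates one or two children at the same time $t=t(u)$. In each child the formula is replaced as shown in Table 1. The order of expansions is arbitrary. A *marked* operator $\overline\psi$ has been postponed and cannot be expanded.

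**Table 1.** Expansion rules. A dash means that the child does not exist.

| Formula | Condition | Child $u_s$ | Child $u_p$ |
|---|---|---|---|
| $\varphi_1\lor\varphi_2$ | | $\varphi_1$ | $\varphi_2$ |
| $\varphi_1\land\varphi_2$ | | $\varphi_1,\ \varphi_2$ | – |
| $\psi=\alpha\,\mathsf{sU}_{[a,b]}\,\beta$ | $a\le t<b$ | $\operatorname{tex}^t(\beta)$ | $\overline\psi,\ \operatorname{tex}^t(\alpha)$ |
| | $t=b$ | $\operatorname{tex}^t(\beta)$ | – |
| $\psi=\beta\,\mathsf{sR}_{[a,b]}\,\alpha$ | $a\le t<b$ | $\operatorname{tex}^t(\beta),\ \operatorname{tex}^t(\alpha)$ | $\overline\psi,\ \operatorname{tex}^t(\alpha)$ |
| | $t=b$ | – | $\operatorname{tex}^t(\alpha)$ |

The formulas $\operatorname{tex}^t(\alpha)$ in the last column have $\psi$ as their *parent*. Marked copies, and the operands of an expanded $\land$ or $\lor$, inherit the parent of the expanded formula. Other new formulas have no parent.

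The separate rules for $\mathsf F$ and $\mathsf G$ in [9] are instances of Table 1 with the literal $\top$ and the child containing $\neg\top$ left out. These omissions do not affect acceptance.

A node is *rejected* if its literals have no common solution, and it is then a leaf. A node that is not rejected and admits no expansion is *poised*. A poised node without operators is an *accepted* leaf. Any other poised node $u$ has one child $u'$, whose label consists of the operators of $\Gamma(u)$, with marks removed and parents kept. The STEP rule sets $t(u')=t(u)+1$. The *basic tableau* always uses STEP.

### 4.2 The JUMP Rule

JUMP produces the same label as STEP, but may choose a later time.

**Validity Intervals.** The set $\mathcal T(\varphi)$ consists of integer intervals, each tagged with the literal occurrence from which it derives. A literal has the single interval $[0,0]$, and $\land$ and $\lor$ take unions. For $\mathsf B\in\{\mathsf{sU},\mathsf{sR}\}$, marked or not,
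$$
\begin{aligned}
\mathcal T(\varphi_1\,\mathsf B_{[a,b]}\,\varphi_2)={}&\{[l+a,r+b-1] : [l,r]\in\mathcal T(\varphi_1),\ a<b\}\\
&\cup\{[l+a,r+b] : [l,r]\in\mathcal T(\varphi_2)\}.
\end{aligned}
$$

Let $u$ be a poised node at time $t$ that contains an operator. A formula of $\Gamma(u)$ has an *active parent* if its parent, disregarding marks, is also in $\Gamma(u)$. The rule uses four sets of tagged intervals:

- $N(u)$ contains the intervals of $\mathcal T(\alpha)$ shifted by $t$, for each invariant $\alpha$ of a marked operator in $\Gamma(u)$.
- $M(u)$ is defined in the same way from the targets.
- $O(u)$ contains the intervals of $\mathcal T(\psi)$, for each operator $\psi\in\Gamma(u)$ without an active parent.
- $S(u)$ consists of $O(u)$ and an interval $[t,t]$ for each literal of $\Gamma(u)$ without an active parent.

**Tested Pairs.** The plain rule *tests* a pair of intervals if they derive from distinct literal occurrences of $\phi$. The shared-variable optimization tests such a pair only if the literals are opposite occurrences of one Boolean variable, or real constraints with a common variable. We need only the following property of both versions, where literals are compared as formulas:

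> $(\ast)$ Intervals of two different literals that share a variable form a tested pair.

In particular, it does not matter whether the intervals of $\top$ and $\neg\top$ are tested.

**Rule Application.** JUMP is *enabled* at $u$ if every tested pair in $N(u)\times O(u)$ or in $M(u)\times S(u)$ consists of disjoint intervals. It then sets
$$t(u')=t+\min\big(k(u),\,k^*_{\rm sound}(u)\big).$$
Here $t+k(u)$ is the least number greater than $t$ that is a bound of an operator in $\Gamma(u)$. The limit $k^*_{\rm sound}(u)$ is the least value of $l_o-r_n$ over the tested pairs $([l_n,r_n],[l_o,r_o])\in N(u)\times O(u)$ with $r_n<l_o$, or $+\infty$ if there is none.

From now on, a *tableau* is any fully developed tree that advances time by STEP or by an enabled JUMP, in any combination, with tested pairs satisfying $(\ast)$. An instant $s$ with $t(u)<s<t(u')$ is *skipped*. STEP skips no instant.

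**Shape of a Tableau.** Every outermost operator in a label at time $t$ has $t\le b$. This holds at the root and is preserved by expansions. Given this property, each operator of a poised node $u$ is either marked, with $a\le t<b$, or *waiting*, with $t<a$. Both STEP and JUMP have $t(u')\le t+k(u)$, so
$$t(u')\le b\ \text{ for marked operators},\qquad t(u')\le a\ \text{ for waiting operators}.\tag{2}$$
Thus advancing time also preserves the property. In particular, the clauses in [9] that discard expired operators during STEP and JUMP never apply.

All branches are finite. Each expansion lowers the total size (number of syntax-tree nodes) of the unmarked formulas, and time never exceeds the sum of the upper bounds in $\phi$.

### 4.3 Correctness

**Meaning of a Label.** For an operator $\psi$ with interval $[a,b]$ and for $s\le b$, let $\psi[s]$ be the same operator, unmarked, with interval $[\max(a,s),b]$. In a label at time $t$, a signal $w$ *satisfies*

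- a literal $\ell$ if $(w,t)\models\ell$;
- an unmarked operator $\psi$ if $(w,0)\models\psi[t]$;
- a marked operator $\overline\psi$ if $(w,0)\models\psi[t+1]$.

This extends to $\land$ and $\lor$ as usual, so $w$ satisfies $\operatorname{tex}^t(\varphi)$ in such a label iff $(w,t)\models\varphi$. We write $w\models u$ if $w$ satisfies all of $\Gamma(u)$, and call $u$ *satisfiable* if there is such a $w$. The root is satisfiable iff $\phi$ is.

The first lemma restates the usual unfolding laws.

**Lemma 1 (Unfolding).** *Fix a signal.*

*(a) An expanded formula is satisfied iff, in at least one child, all the formulas replacing it are satisfied.*

*Now let $u$ be poised, with child $u'$.*

*(b) A waiting operator is satisfied in $u$ iff it is satisfied in $u'$.*

*(c) A marked operator of $u$ is satisfied if its copy in $u'$ is satisfied and its invariant holds at every skipped instant.*

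*(d) If a marked operator of $u$ is satisfied and its target holds at no skipped instant, then its copy in $u'$ is satisfied.*

**Footprints.** The *footprint* $\operatorname{fp}(\varphi)$ is the set of pairs $(\ell,d)$ such that $d$ lies in an interval of $\mathcal T(\varphi)$ tagged with an occurrence of $\ell$. Write $X+i=\{(\ell,d+i):(\ell,d)\in X\}$. Then $\operatorname{fp}(\ell)=\{(\ell,0)\}$, the connectives $\land$ and $\lor$ take unions, and
$$\operatorname{fp}(\varphi_1\,\mathsf B_{[a,b]}\,\varphi_2)=\bigcup_{a\le i<b}(\operatorname{fp}(\varphi_1)+i)\ \cup\bigcup_{a\le i\le b}(\operatorname{fp}(\varphi_2)+i).\tag{3}$$

**Lemma 2 (Monotonicity).** *Suppose that $(w,t)\models\varphi$, and that $(w,t+d)\models\ell$ implies $(w',t'+d)\models\ell$ for every $(\ell,d)\in\operatorname{fp}(\varphi)$. Then $(w',t')\models\varphi$.*

The next lemma is the main step. In it, "satisfiable" refers to each operand on its own, without regard to the rest of the label.

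**Lemma 3 (Repair).** *Let $u'$ be obtained from $u$ by JUMP. For every signal $w$ there is a signal $w^*$ such that:*

*(i) $w^*$ satisfies each formula of $\Gamma(u)$ and of $\Gamma(u')$ that $w$ satisfies;*

*(ii) in $w^*$, every satisfiable invariant of a marked operator of $u$ holds at all skipped instants;*

*(iii) in $w^*$, every satisfiable target of a marked operator of $u$ holds at time $t(u)$.*

Parts (i) and (ii) give soundness. Parts (i) and (iii) give completeness.

**Theorem 4 (Soundness).** *If a tableau for $\phi$ has an accepted branch, then $\phi$ is satisfiable.*

**Theorem 5 (Completeness).** *If $\phi$ is satisfiable, then every tableau for $\phi$ has an accepted branch.*

Both theorems include the basic tableau as a special case. They therefore yield [9, Theorems 4 and 5], together with the extension to the optimized rule.

**Corollary 6.** *For a bounded discrete-time STL formula $\phi$ in strict normal form, the following are equivalent:*

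1. *$\phi$ is satisfiable;*
2. *the basic tableau for $\phi$ has an accepted branch;*
3. *the JUMP tableau for $\phi$, with or without the shared-variable optimization, has an accepted branch.*

## 5 Conclusions

The conflict checks of JUMP ensure that certain literals can be made true at certain times without disturbing the current node. By monotonicity, this one fact gives both soundness and completeness. The soundness proof is also constructive: it obtains a witness signal from an accepted branch by editing the signal at each jump, from the last jump to the first. Linearity of the constraints is never used, so the argument applies to any constraints on the current values of the variables, provided that the rejection test is exact.

## A Theorem Proofs

**Proof of Lemma 1.** Write $\alpha_s$, $\beta_s$ and $\Psi_s$ for the statements $(w,s)\models\alpha$, $(w,s)\models\beta$ and $(w,0)\models\psi[s]$. Splitting off the first instant in (1) gives, for $a\le s<b$,
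$$
\begin{array}{lll}
\text{until:}&\Psi_s\iff\beta_s\lor(\alpha_s\land\Psi_{s+1}),&\Psi_b\iff\beta_b,\\
\text{release:}&\Psi_s\iff(\beta_s\land\alpha_s)\lor(\alpha_s\land\Psi_{s+1}),\quad&\Psi_b\iff\alpha_b.
\end{array}
$$
These are the temporal rows of Table 1, and the Boolean rows are immediate. This proves (a). By (2), a waiting operator has $\psi[t(u)]=\psi[t(u')]$, which proves (b).

Both kinds of operator satisfy $\alpha_s\land\Psi_{s+1}\Rightarrow\Psi_s$ and $\Psi_s\land\neg\beta_s\Rightarrow\Psi_{s+1}$. For a marked operator, the skipped instants lie in $[a,b-1]$ by (2). Chaining the two implications over these instants gives (c) and (d). ∎

**Proof of Lemma 2.** By (1), (3) and induction on $\varphi$, the statement $(w,t)\models\varphi$ is built with $\land$ and $\lor$ from the statements $(w,t+d)\models\ell$ with $(\ell,d)\in\operatorname{fp}(\varphi)$. The way it is built depends only on $\varphi$, and $\land$ and $\lor$ are monotone. ∎

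**Proof of Lemma 3.** Let $t=t(u)$. Let $D$ consist of the footprints of all operators in $\Gamma(u)$, together with the pairs $(\ell,t)$ for the literals $\ell\in\Gamma(u)$. Let $X$ be the union of the sets
$$\operatorname{fp}(\beta)+t\qquad\text{and}\qquad\operatorname{fp}(\alpha)+s\quad(s\text{ skipped}),$$
over the targets $\beta$ and invariants $\alpha$ of the marked operators of $u$. By (2) and (3), $X\subseteq D$. Say that two pairs *clash* if they have the same time and their literals are different but share a variable.

*The pairs that operators contribute to $D$ are covered by $O(u)$, and all of $D$ is covered by $S(u)$.* Here $(\ell,d)$ is covered by an interval that contains $d$ and is tagged with $\ell$. For a formula without an active parent, the claim holds by definition.

A formula with parent $\psi$ is, up to its mark, a Boolean component of $\operatorname{tex}^i(\alpha)$, where $\psi$ produced its invariant $\alpha$ at time $i$. If the formula is a literal, then $i=t$, because literals are dropped when time advances. In either case its contribution to $D$ lies in $\operatorname{fp}(\alpha)+i$. By (3), this set lies in $\operatorname{fp}(\psi)$, since Table 1 requires $a\le i<b$ for until and $a\le i\le b$ for release. Parents are strictly larger formulas, so following active parents leads to an operator of $\Gamma(u)$ that has none. The intervals of that operator belong to $O(u)$.

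*No pair of $X$ clashes with a pair of $D$.* A pair of $\operatorname{fp}(\beta)+t$ is covered by $M(u)$, and a pair of $D$ is covered by $S(u)$. If they clashed, the two intervals would intersect and would be tested by $(\ast)$. JUMP would then not be enabled.

A pair of $\operatorname{fp}(\alpha)+t+j$, with $t+j$ skipped, is covered by $[l_n+j,r_n+j]$ for some $[l_n,r_n]\in N(u)$. Its time exceeds $t$, so a clashing pair of $D$ must come from an operator and is covered by some $[l_o,r_o]\in O(u)$. The common time gives
$$l_n\le r_o\qquad\text{and}\qquad l_o\le r_n+j.$$
The intervals $[l_n,r_n]$ and $[l_o,r_o]$ are tested by $(\ast)$, hence disjoint, so the first inequality forces $r_n<l_o$. But then $j<k^*_{\rm sound}(u)\le l_o-r_n$, contradicting the second.

*Construction of $w^*$.* Start from $w$ and go through the finitely many pairs $(\ell,d)\in X$ with $\ell$ satisfiable. For each, reassign the variables of $\ell$ at time $d$ so that $\ell$ holds. Every other pair of $D$ has a different time or shares no variable with $\ell$, so its truth value does not change. The final signal $w^*$ therefore makes true every pair of $D$ that was true in $w$, and every pair of $X$ whose literal is satisfiable.

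For literals, (i) is now immediate. For operators it follows from Lemma 2, since $\operatorname{fp}(\psi[s])\subseteq\operatorname{fp}(\psi)\subseteq D$ for all $s\le b$.

For (ii), let $(w_0,0)\models\alpha$ and let $s$ be skipped. If $(\ell,d)\in\operatorname{fp}(\alpha)$ and $(w_0,d)\models\ell$, then $\ell$ is satisfiable and $(\ell,s+d)\in X$, so $(w^*,s+d)\models\ell$. Lemma 2 gives $(w^*,s)\models\alpha$. The same argument with $\beta$ and $t$ gives (iii). ∎

**Proof of Theorem 4.** Divide the accepted branch into *blocks* of nodes with equal time. We show, from the last block to the first, that for each block some signal satisfies all formulas in all its labels. The first block then provides a model of $\phi$.

Let $u$ be the poised node that ends a block, and let $t=t(u)$. If $u$ has a child $u'$, take $w\models u'$ by the induction hypothesis. Otherwise take any $w$. As $u$ is not rejected, we can change $w(t)$ to satisfy the literals of $u$. This preserves $w\models u'$, which depends only on instants after $t$. If $u'$ comes from JUMP, replace $w$ by the signal $w^*$ of Lemma 3. By part (i), it still satisfies $u'$ and the literals of $u$.

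We check by induction on size that $w$ satisfies each formula of the block. A marked operator counts as smaller than its unmarked version and larger than its operands. Every formula is either expanded in the block or remains in $\Gamma(u)$, so there are four cases.

- A literal is in $\Gamma(u)$, so it is satisfied.
- A formula expanded in the block is replaced on the branch by smaller formulas. Apply Lemma 1(a).
- A waiting operator is satisfied by Lemma 1(b).
- A marked operator was introduced in this block together with the smaller formula $\operatorname{tex}^t(\alpha)$, where $\alpha$ is its invariant. By induction $(w,t)\models\alpha$, so $\alpha$ is satisfiable. If any instants are skipped, $\alpha$ holds at all of them by Lemma 3(ii). Apply Lemma 1(c). ∎

**Proof of Theorem 5.** We construct a branch of satisfiable nodes, starting from the root. When a node $v$ is expanded, move to $v_s$ if this child exists and is satisfiable. Otherwise move to $v_p$, which is then satisfiable by Lemma 1(a).

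Suppose that the branch reaches a poised node $u$ with a child $u'$, and let $w\models u$. We claim that if $u'$ comes from JUMP, then every marked operator $\overline\psi$ of $u$ has an unsatisfiable target.

The operator $\overline\psi$ was introduced when the branch moved from some node $v$ to $v_p$ at time $t=t(u)$. By our choice, $v_s$ is unsatisfiable. Suppose that the target $\beta$ of $\psi$ were satisfiable. Lemma 3(i) and (iii) would give $w^*\models u$ and $(w^*,t)\models\beta$. Only expansions lie between $v_p$ and $u$, so $w^*\models v_p$ by Lemma 1(a). By Table 1, and ignoring parents,
$$\Gamma(v_s)\subseteq\Gamma(v_p)\cup\{\operatorname{tex}^t(\beta)\}.$$
Hence $w^*\models v_s$. This contradiction proves the claim.

Thus no target of a marked operator holds in $w$ at a skipped instant. The same is vacuously true for STEP. In both cases Lemma 1(b) and (d) give $w\models u'$, and we continue from $u'$.

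The branch is finite, so it ends in a satisfiable leaf. Such a leaf is not rejected, and is therefore accepted. ∎
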